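# A STAIRCASE OF MINIMAX RATES FOR POSITIVELY WEIGHTED KERNEL DENSITY ESTIMATORS WITH MISSING DATA

Claude

*Autonomous unpublished manuscript*

## Summary

When responses are missing at random, their density is often estimated by placing a common symmetric kernel at each complete case, with a non-negative weight computed from the auxiliary variables and missingness indicators. We find the best worst-case rate of this class, over all weighting methods, kernels and bandwidth selectors. The propensity score is Hölder smooth and at least $\epsilon$. The density of the $d$ auxiliary variables is positive and at least as smooth, and the conditional response density is assumed smooth in the response only. The upper and lower bounds match whenever $1/\epsilon$ is not an integer. For a rough propensity score and a sufficiently smooth auxiliary density, $\epsilon$ enters the exponent of the rate, which jumps at $\epsilon=1/2,1/3,1/4,\dots$. In that setting, positive weights are minimax among all estimators of a bounded mean if $\epsilon>1/2$, and lose a power of the sample size if $\epsilon<1/2$. For twice differentiable response densities, the class attains the full-data rate exactly when the propensity score has smoothness at least $2d/5$.

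*Key words:* Horvitz–Thompson estimator; lower bound; missing at random; non-negative weights; overlap.

## 1. Introduction

Weighting is a common remedy for incomplete follow-up. The weights can be fixed before the responses are examined, and one set serves for every analysis. If they are non-negative and normalized, the weighted complete cases form a probability distribution, which can be smoothed to give a density.

Dubnicka (2009) developed this approach from the estimator of Horvitz & Thompson (1952), and applied it to CD4 counts in the ACTG 175 trial. She compared two propensity score estimators, four bandwidth selectors and two normalizations. Her theory assumes that the propensity score is at least some $\epsilon>0$ and has $s$ derivatives, and her bandwidth conditions force $s>d$, where $d$ is the number of continuous auxiliary variables. We ask how much can be gained by making all of these choices in the best possible way.

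Let the auxiliary density have smoothness $t\ge s$, let the conditional response densities have smoothness $m$ in the response, and put $q=2+1/m$. Under the conditions listed below, and for non-integer $1/\epsilon$, we show that the smallest worst-case mean integrated squared error (MISE) of a positively weighted kernel density estimator (KDE) has order

$$
\rho_n(k)=n^{-2/q}+n^{-2(k+1)/(q+kd/s)}+n^{-2t/d} \tag{1}
$$

with $k=\lfloor1/\epsilon\rfloor$. The first term is the full-data rate. The second makes the exponent a step function of $\epsilon$. Informally, a respondent with propensity score $\epsilon$ represents $1/\epsilon$ subjects, and positive weights can correct a fine-scale error in that number only by using clusters of about that many nearby subjects.

Mojirsheibani, Manley & Pouliot (2017) studied the Hellinger error of weighted KDEs, and Kennedy, Balakrishnan & Wasserman (2023) gave efficiency theory for projections of the density. The closest rates concern the mean. For a regression function of smoothness $\beta$, with $s+\beta<d/2$, Robins *et al.* (2009) proved the lower bound $n^{-4(s+\beta)/(2s+2\beta+d)}$ on the mean squared error. Robins *et al.* (2017) attained it by signed higher-order corrections when the auxiliary density of the respondents is smooth enough. McGrath & Mukherjee (2022) determined when particular tuned plug-in estimators reach this rate for a related functional, and Holzmann & Meister (2024) obtained $n^{-1}+n^{-2\beta/d}$ by polynomial matching. None of these exponents depends on $\epsilon$. Rates are known to change when the propensity score approaches zero (Mou *et al.* 2023), but here it stays bounded away from zero. We know of no earlier result that exhibits the steps in (1).

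Let $(x_i,r_i,y_i)$, $i=1,\dots,n$, be independent and identically distributed, with $y_i$ observed only when $r_i=1$. The auxiliary vector $x_i\in[0,1]^d$ has density $f$, and $\Pr(r_i=1\mid x_i,y_i)=\pi(x_i)$. The target is $g(y)=\int g(y\mid x)f(x)\,dx$. We write $g^*$ for a Fourier transform in $y$, $\|\cdot\|$ for the $L_2$ norm, and $R(K)=\|K\|^2$. The Hölder norm $\|\cdot\|_{C^s}$ is the maximum of the supremum norms of the derivatives of order at most $\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the highest ones.

Fix $0<s\le t$, $m\ge1$, $0<\epsilon<1$, and $L$ larger than a constant depending on $m$. The model $\mathcal P$ consists of the laws satisfying:

(a1) $\pi\ge\epsilon$ and $\|\pi\|_{C^s}\le L$.

(a2) $f\ge1/L$ and $\|f\|_{C^t}\le L$.

(b1) $\int(1+|\xi|^{2m})|g^*(\xi\mid x)|^2\,d\xi\le L$ for every $x$.

Constants $c,C>0$ depend only on the fixed parameters and kernels, and $n$ is always sufficiently large.

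## 2. Positively weighted kernel density estimators

Let $\mathcal D$ consist of all pairs $(x_i,r_i)$, together with any independent randomization. A *positively weighted KDE* has the form

$$
\hat g(y)=\sum_{i=1}^n r_iw_i\Lambda(y-y_i), \tag{2}
$$

where each $w_i\ge0$ is a function of $\mathcal D$, and $\Lambda$ is real, even and square integrable. We allow $\Lambda$ to depend measurably on all the data, and even on the true law. It therefore absorbs the kernel, the bandwidth and the normalizing constant.

The class contains the complete-case estimator. It also contains both of Dubnicka's estimators, with local likelihood or positive Nadaraya–Watson propensity estimates and any bandwidth selector. Non-negative matching, calibration and balancing weights are covered as well.

Define $p_i=r_iw_i/\sum_jr_jw_j$, with all $p_i=0$ if the denominator vanishes. Our upper bound uses Dubnicka's normalized form,

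$$
\hat g_h^{\mathrm P}(y)=\sum_{i=1}^np_iK_h(y-y_i),\qquad K_h(\cdot)=h^{-1}K(\cdot/h). \tag{3}
$$

Here $K\in L_1\cap L_2$ is even and satisfies $|1-K^*(\xi)|\le C|\xi|^m$. For $m\le2$ the normal kernel qualifies, and (3) is then a density whenever some complete case has positive weight.

### 2.1. Estimating propensity scores

We estimate $1/\pi$ directly. To see the idea, suppose that $f$ is known. Counting sets of $k$ non-respondents near $x$ gives a non-negative, nearly unbiased estimate of $\{1-\pi(x)\}^k$. The function $c_0+c_1(1-\pi)^k$ that is tangent to $1/\pi$ at a pilot value $\tilde\pi<1$ has $c_1>0$ and

$$
c_0=\frac{(k+1)\tilde\pi-1}{k\tilde\pi^2}.
$$

Thus the first-order error of the pilot can be removed without negative weights when $\tilde\pi>1/(k+1)$. The full construction also accommodates higher-order kernels and unknown $f$.

Fix an integer $k\ge1$ with $(k+1)\epsilon>1$. We need a bounded kernel $G$ supported on $[0,1]^d$, with integral one and vanishing moments of degrees $1,\dots,\lceil t\rceil$. Writing $G=G^+-G^-$ for its positive and negative parts, we require $\eta=\int G^-$ to satisfy

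$$
\eta>0,\qquad 1-\epsilon+\eta L^2<k\epsilon. \tag{4}
$$

To obtain $G$, add to the uniform density on $[0,\alpha]^d$ the polynomial on $[0,1]^d$ of degree at most $\lceil t\rceil$ that produces these moments. This polynomial is uniformly $O(\alpha)$, so the second inequality holds for small $\alpha$. The first holds because the first moments vanish.

For $b\le1/2$, put $G_{b,x}(z)=b^{-d}G\{O_x(z-x)/b\}$, where $O_x$ reverses the sign of each coordinate in which $x$ exceeds $1/2$. Its support lies in $[0,1]^d$. By Taylor's theorem,

$$
\Big|\int G_{b,x}u-u(x)\Big|\le C\|u\|_{C^a}\,b^a,\qquad a\in\{s,t\}. \tag{5}
$$

Split the sample into parts $I_1,\dots,I_4$ whose sizes $n_1,\dots,n_4$ differ by at most one. We describe the weights for $I_1$; the others are obtained by rotating the roles. Using separate parts for separate factors follows Newey & Robins (2018).

From $I_2$, estimate $f$ and $f\pi$ by averaging $G_{b_0,x}(x_j)$ and $r_jG_{b_0,x}(x_j)$, with $b_0=n^{-1/(2s+d)}$. Let $\tilde f$ be the first average truncated to $[1/L,L]$. Let $\tilde\pi$ be the second divided by $\tilde f$ and truncated to $[\epsilon,1]$. For bandwidths $\delta\le b\le1/2$, define

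$$
\tilde\mu(x)=\{1-\tilde\pi(x)\}\tilde f(x)+\int G^-_{\delta,x}\tilde f,\qquad
\theta(x)=\frac{\tilde\mu(x)}{k\tilde f(x)\tilde\pi(x)}.
$$

Then $\tilde\mu\ge\eta/L$, and $0<\theta<1$ by (4).

From $I_3$, compute the average $U(x)$ of $\prod_{j\in B}\psi_x(x_j,r_j)$ over all $k$-element subsets $B\subset I_3$, where

$$
\psi_x(z,r)=(1-r)G^+_{\delta,x}(z)+rG^-_{\delta,x}(z)\ge0.
$$

Non-respondents carry the positive part of the kernel and respondents carry the negative part.

From $I_4$, compute

$$
M(x)=\prod_{j\in I_4}\Big\{1+\frac{\chi_x(x_j)}{n_4}\Big\},\qquad
\chi_x(z)=\frac{\tilde\mu(x)-\Gamma_x(z)}{\tilde f(x)\tilde\pi(x)},
$$

where

$$
\Gamma_x(z)=\{1-\tilde\pi(x)\}G_{b,x}(z)+\int G^-_{\delta,x}(u)G_{b,u}(z)\,du.
$$

This factor corrects for the error in $\tilde f$. Since $|\chi_x|\le Cb^{-d}$, there is a constant $C_0\ge1$ such that $M>0$ whenever $nb^d\ge C_0$. The product is a version of the Poisson estimator of Beskos *et al.* (2006). Non-negative unbiased estimation in general, including the use of power series with non-negative coefficients, is studied by Jacob & Thiery (2015).

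The weight of subject $i\in I_1$ is $w_i=w(x_i)>0$, where

$$
w(x)=\frac{A(x)M(x)}{\tilde\pi(x)},\qquad A(x)=1-\theta(x)+\theta(x)\frac{U(x)}{\tilde\mu(x)^k}. \tag{6}
$$

As a safeguard, equal weights are used in (3) if $S=n^{-1}\sum_ir_iw_i$ is less than $1/2$.

### 2.2. Bandwidth selection

If $qs\le d$, take

$$
b=(C_0/n)^{1/d},\qquad \delta=n^{-(k+1)/(qs+kd)},\qquad h=\delta^{s/m}. \tag{7}
$$

When $qs<d$, the bandwidth $\delta$ is much smaller than the typical distance between neighbouring subjects, so that $U(x_i)=0$ for most $i$. If $qs>d$, take

$$
\delta=b=(n^{-1}\log n)^{1/d},\qquad h\asymp n^{-1/(2m+1)}. \tag{8}
$$

## 3. Numerical results

We illustrate (1) with $d=5$, the number of variables obtained in the ACTG 175 analysis by counting body weight and the CD4 and CD8 counts at two visits. Let $m=2$. Dubnicka's conditions then call for six derivatives of the propensity score. By (1), smoothness $s=2$ suffices for the rate $n^{-4/5}$, and no positively weighted KDE attains that rate with less.

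Table 1 treats a Lipschitz propensity score. Its entries are exact values from the results of Section 4, not simulation estimates.

**Table 1.** *Exponent $e$ of the best worst-case squared error $n^{-e}$ with positive weights, for $d=5$, $s=1$, $t\ge5/2$ and, for the density, $m=2$. The last row is attainable with signed weights.*

| Propensity bound | Density | Mean |
|---|---|---|
| $1/2<\epsilon<1$ | 8/15 | 4/7 |
| $1/3<\epsilon<1/2$ | 12/25 | 1/2 |
| $1/4<\epsilon<1/3$ | 16/35 | 8/17 |
| $1/5<\epsilon<1/4$ | 4/9 | 5/11 |
| Limit as $\epsilon\to0$ | 2/5 | 2/5 |
| Signed weights, any $\epsilon$ | 8/15 | 4/7 |

If instead $t=s=1$, every entry for positive weights becomes $2/5$, while the last row is unchanged.

## 4. Theoretical details

The lower bound is proved in Appendix I.

**Theorem 1.** *Let $k\ge1$ be an integer with $k\epsilon<1$. Every positively weighted KDE satisfies*

$$
\sup_{\mathcal P}\mathrm E\|\hat g-g\|^2\ge c\rho_n(k).
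$$

*If $\beta>0$ and the supremum is restricted to laws with $\sup_y\|g(y\mid\cdot)\|_{C^\beta}\le L$, the bound holds with $s+\beta$ and $t+\beta$ in place of $s$ and $t$ in (1).*

The first two terms are obtained with $f$ uniform, so they persist when $f$ is known to be uniform. The upper bound is proved in Appendix II.

**Theorem 2.** *Let $k\ge1$ be an integer with $(k+1)\epsilon>1$. The estimator (3), with the weights and bandwidths of Section 2, satisfies*

$$
\sup_{\mathcal P}\mathrm E\|\hat g_h^{\mathrm P}-g\|^2\le C\rho_n(k).
$$

*If $s>d/q$, then uniformly over $\mathcal P$,*

$$
\mathrm E\|\hat g_h^{\mathrm P}-g\|^2=\|K_h*g-g\|^2+\frac{R(K)}{nh}\mathrm E\Big\{\frac1{\pi(x_1)}\Big\}+o(n^{-2/q}). \tag{9}
$$

When $1/\epsilon$ is not an integer, both theorems apply with $k=\lfloor1/\epsilon\rfloor$. If $s<d/q\le t$, the middle term of (1) dominates and its exponent is strictly decreasing in $k$. There are then infinitely many steps.

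The middle exponent always lies between $2/q$ and $2s/d$. Two consequences therefore hold for every $\epsilon$, including reciprocals of integers. First, when $t=s$ the optimal rate in the class is $n^{-2/q}+n^{-2s/d}$. Second, the class attains the full-data rate if and only if

$$
s\ge\frac{dm}{2m+1}.
$$

For $m=2$, a fixed law and the normal kernel, (9) reduces to Dubnicka's asymptotic MISE for true propensity scores. It is thus attained by a genuine density, with estimated scores, for $s>2d/5$. For $s<2d/5$, no positively weighted KDE attains even its order uniformly over $\mathcal P$.

The same steps occur for the mean. The next two results are proved in Appendix III.

**Theorem 3.** *Replace (b1) by $|y_i|\le1$ and put $q=2$. Consider estimators $\sum_ir_iw_iy_i$ of $\mathrm E(y_1)$, where the $w_i\ge0$ are functions of $\mathcal D$. For an integer $k\ge1$, their minimax mean squared error is at least $c\rho_n(k)$ if $k\epsilon<1$, and at most $C\rho_n(k)$ if $(k+1)\epsilon>1$.*

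For comparison we record a benchmark whose arguments are those of Robins *et al.* (2009, 2017), adapted to the present model.

**Proposition 1.** *For every $\epsilon$ and $t\ge s$, signed weights attain the rate $n^{-2/q}+n^{-4/(q+d/s)}$, both for the density and, with $q=2$, for the mean. For the mean, no estimator of any form has a better worst-case rate.*

Suppose that $s<d/2\le t$. Theorem 3 with $k=1$ shows that positive weights are minimax among all estimators of the mean when $\epsilon>1/2$. With $k=2$, it shows that they all lose a power of $n$ when $\epsilon<1/2$.

## 5. Discussion

A bound such as $\pi\ge\epsilon$ is usually treated as a regularity condition that affects only constants. For positively weighted estimators with a rough propensity score and a smooth auxiliary density, it determines the exponent. No change of propensity score estimator, symmetric kernel, bandwidth selector or normalization avoids this while the weights remain non-negative and free of the responses.

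Theorem 1 does not cover augmented estimators, response-dependent weights or bandwidths that differ between subjects. The weights (6) use the model parameters and are intended to establish sharpness; we make no claim about their small-sample performance. Two cases remain unresolved. At a jump, where $1/\epsilon$ is an integer, we place the rate only between the two adjacent steps. When the conditional density is also smooth in $x$, we give only the lower bound.

## Appendix I: Lower bound for positively weighted KDEs

Fix an estimator (2) and let $\mathcal R$ be its worst-case MISE. We treat both parts of Theorem 1 together, with $\beta=0$ meaning that no smoothness in $x$ is imposed.

Call a pair $(f,\pi)$ satisfying (a1) and (a2) a *design*. The law of $\mathcal D$, and hence of the weights, depends only on the design. Given $\mathcal D$, the $y_i$ are independent with densities $g(\cdot\mid x_i)$. Let $E_0$ be the event that all $p_i$ vanish. Put $\sigma^2=\sum_ip_i^2$ off $E_0$ and $\sigma^2=1$ on $E_0$, so that $1/n\le\sigma^2\le1$.

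**Step 1.** Show that, for every design and every $u$ with $|u|\le1/2$ (and $\|u\|_{C^\beta}\le1/2$ if $\beta>0$),

$$
\mathrm E\Big\{\sum_ip_iu(x_i)-\int uf\Big\}^2\le C\mathcal R, \tag{10}
$$

$$
\Pr(\sigma^2>C\mathcal R^{q/2})\le1/4. \tag{11}
$$

We optimize over the kernel one frequency at a time, as in Watson & Leadbetter (1963), but separately for each sample. Put $Z(\xi)=\sum_ip_ie^{\mathrm i\xi y_i}$. Since $\Lambda$ is real and even, $\hat g^*(\xi)$ is a real multiple of $Z(\xi)$. If $g$ is even, computing the distance from the real number $g^*(\xi)$ to that line gives

$$
\|\hat g-g\|^2\ge c\int g^*(\xi)^2\,\frac{\{\operatorname{Im}Z(\xi)\}^2}{|Z(\xi)|^2}\,d\xi, \tag{12}
$$

with $0/0=0$. Let $\phi$ be the standard normal density. Since $\hat g=0$ on $E_0$, taking $g(\cdot\mid x)=\phi$ shows that $\Pr(E_0)\le C\mathcal R$.

For (10), put $\bar u=u-\int uf$ and take $g(y\mid x)=\phi(y)\{1+\bar u(x)\sin y\}$. This law belongs to the model, has $g=\phi$, and gives

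$$
\mathrm E\{\operatorname{Im}Z(\xi)\mid\mathcal D\}=e^{-(\xi^2+1)/2}\sinh(\xi)\sum_ip_i\bar u(x_i).
$$

As $|Z|\le1$, (12) and Jensen's inequality yield $\mathrm E\{\sum_ip_i\bar u(x_i)\}^2\le C\mathcal R$. Together with the bound on $\Pr(E_0)$, this proves (10).

For (11), let $H\ge2$ and $\alpha=H^{-m-1/2}$, and take

$$
g(y\mid x)=(1-\alpha)\phi(y)+\alpha H\phi(Hy).
$$

This law also belongs to the model. For $\xi\in[H,2H]$ we have $g^*(\xi)\ge e^{-2}\alpha$ and $g^*(2\xi)\le1/2$.

Condition on $\mathcal D$, off $E_0$. Then $\operatorname{Im}Z(\xi)$ is a sum of independent symmetric variables. Its variance is $\sigma^2\{1-g^*(2\xi)\}/2\ge\sigma^2/4$, and its fourth moment is at most $3\sigma^4$. Also, the conditional mean of $|Z(\xi)-g^*(\xi)|^2$ is at most $\sigma^2$. By the Paley–Zygmund and Chebyshev inequalities, with conditional probability at least $c$,

$$
|\operatorname{Im}Z(\xi)|\ge\sigma/4\quad\text{and}\quad|Z(\xi)|\le g^*(\xi)+C\sigma.
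$$

The integrand in (12) therefore has conditional mean at least $c\min(\alpha^2,\sigma^2)$. Integrating over $[H,2H]$ and including $E_0$ gives

$$
\Pr(\sigma^2>H^{-2m-1})\le C_1\mathcal RH^{2m}.
$$

The choice $H^{-2m}=4C_1\mathcal R$ proves (11). If this choice has $H<2$, then $\mathcal R\ge c$ and (11) is trivial.

Since $\sigma^2\ge1/n$, (11) implies $\mathcal R\ge cn^{-2/q}$, which is the first term of the bound. The remaining steps use only (10) and (11).

**Step 2.** Construct the test functions.

We use perturbations with random signs, as in Birgé & Massart (1995) and Robins *et al.* (2009). The sign constraint on the weights will enter through the posterior means of those signs.

Divide $[0,1]^d$ into $J=\delta^{-d}$ cubes of side $\delta$, and put $\lambda=n/J$. Let $j(i)$ index the cube containing $x_i$, and let $N_j$ count the subjects in cube $j$. Fix smooth functions $D,v$ with values in $[0,1]$ and compact support in $(0,1)^d$, such that $D=1$ on the support of $v$ and $\nu=\int v>0$. Let $D_j,v_j$ be their copies on cube $j$, with heights unchanged. For $\omega\in\{-1,1\}^J$, write

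$$
D_\omega=\sum_j\omega_jD_j,\qquad v_\omega=\sum_j\omega_jv_j,\qquad v_+=\sum_jv_j,\qquad\bar\omega=J^{-1}\sum_j\omega_j.
$$

Put $T=\sum_ip_iv_\omega(x_i)$ and $T_+=\sum_ip_iv_+(x_i)$. Applying (10) to $c\delta^\beta v_\omega$ and $c\delta^\beta v_+$ gives, for every design and every $\omega$,

$$
\mathrm E\Big(T-\int v_\omega f\Big)^2\le\tau^2,\qquad
\mathrm E\Big(T_+-\int v_+f\Big)^2\le\tau^2,\qquad\tau^2=C\mathcal R\delta^{-2\beta}. \tag{13}
$$

Below, the design depends on $\omega$, which is drawn from a prior. Both (11) and (13) remain true after averaging over that prior. With $e_j=\mathrm E(\omega_j\mid\mathcal D)$,

$$
\mathrm E(T\mid\mathcal D)=\sum_ip_iv_+(x_i)e_{j(i)}. \tag{14}
$$

Fix $\pi_0$ with $\epsilon<\pi_0<1/k$.

**Step 3.** Obtain the second term.

We may assume $q(s+\beta)<d$, since otherwise the first term dominates. Choose $\delta\asymp n^{-(k+1)/\{q(s+\beta)+kd\}}$, so that $\lambda\to0$. Let $\omega$ be uniform, and take

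$$
f=1,\qquad\pi=\pi_0(1+aD_\omega),\qquad a=c_1\delta^s.
$$

This is a design for a small fixed $c_1$. Note that $J^{-1/2}=o(a)$, because $s<d/2$. Suppose that $\mathcal R\le c_2\delta^{2(s+\beta)}$. We derive a contradiction for small $c_2$.

The likelihood is proportional to $\prod_i(1+a\omega_{j(i)}z_i)$, where

$$
z_i=D_{j(i)}(x_i)\frac{r_i-\pi_0}{1-\pi_0}.
$$

Hence

$$
e_j=\tanh\Big\{\sum_{i:\,j(i)=j}\operatorname{artanh}(az_i)\Big\},\qquad|e_j|\le CaN_j.
$$

Suppose that $p_iv_+(x_i)>0$ and $N_{j(i)}\le k$. Subject $i$ is then a respondent with $z_i=1$. Each other subject in its cube contributes at least $-\pi_0/(1-\pi_0)$. The sum of the $z$ values in the cube is therefore at least

$$
1-\frac{(k-1)\pi_0}{1-\pi_0}=\frac{1-k\pi_0}{1-\pi_0}=:2\gamma>0.
$$

It follows that $e_{j(i)}\ge2\gamma a-O(a^3)\ge\gamma a$. Thus every cube with at most $k$ subjects contributes to (14) with the same sign. Since $p_i\ge0$, the Cauchy–Schwarz inequality gives

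$$
\mathrm E(T\mid\mathcal D)\ge a(\gamma T_+-C\sigma Q^{1/2}),\qquad Q=\sum_iN_{j(i)}^2I(N_{j(i)}>k). \tag{15}
$$

The probability that exactly $l$ other subjects share a given subject's cube is at most $\lambda^l/l!$. Consequently $\mathrm E(Q)\le Cn\lambda^k$.

By (11), Markov's inequality and (13), in which $\tau\to0$, each of the events

$$
\sigma^2\le C\mathcal R^{q/2},\qquad Q\le4\mathrm E(Q),\qquad T_+\ge\nu/2
$$

has probability at least $3/4$. Their intersection has probability at least $1/4$, and on it

$$
\sigma^2Q\le Cc_2^{q/2}\delta^{q(s+\beta)+kd}n^{k+1}\le Cc_2^{q/2}.
$$

For small $c_2$, (15) gives $\mathrm E(T\mid\mathcal D)\ge a\gamma\nu/4$ on this intersection. Hence $\mathrm E(T^2)\ge a^2\gamma^2\nu^2/64$.

On the other hand, $\int v_\omega f=\nu\bar\omega$, so (13) gives

$$
\mathrm E(T^2)\le2\tau^2+2/J\le Cc_2\delta^{2s}+o(a^2).
$$

The two bounds are incompatible for small $c_2$. Thus $\mathcal R\ge c_2\delta^{2(s+\beta)}$, which is the second term.

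**Step 4.** Obtain the third term.

We may assume $q(t+\beta)<d$. Choose $\delta\asymp n^{-1/d}$ with $\lambda\le(1-\pi_0)/2$, and let $a=c_1\delta^t$. Again $J^{-1/2}=o(a)$. This time only the respondents are perturbed:

$$
f\pi=\frac{\pi_0(1+aD_\omega)}{\zeta_\omega},\qquad f(1-\pi)=\frac{1-\pi_0}{\zeta_\omega},\qquad\zeta_\omega=1+a\kappa\bar\omega,
$$

where $\kappa=\pi_0\int D\le1$. Since $t\ge s$, this is a design for small $c_1$.

Give $\omega$ prior probability proportional to $(\zeta_\omega e^{1-\zeta_\omega})^n$. This tilt absorbs the normalizing constant; a related device appears in Aronow & Lopatto (2026). The tilting factor lies between $\exp(-na^2\bar\omega^2)$ and one, so its uniform average is at least $1-\lambda a^2\ge1/2$. The prior is thus at most twice the uniform distribution, and $\mathrm E(\bar\omega^2)\le2/J$.

The posterior is proportional to $\exp(-\lambda a\kappa\sum_j\omega_j)\prod_i\{1+ar_iD_\omega(x_i)\}$, which factorizes over cubes. Therefore

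$$
e_j=\tanh\Big[\sum_{i:\,j(i)=j}\operatorname{artanh}\{ar_iD_j(x_i)\}-\lambda a\kappa\Big].
$$

All terms of the sum are non-negative. Hence $e_{j(i)}\ge\tanh\{a(1-\lambda)\}$ whenever $p_iv_+(x_i)>0$.

Suppose that $\tau\le a$. Then $\mathrm E(T_+)\to\nu$ by (13), and (14) gives $\mathrm E(T)\ge\nu a(1-\lambda)-o(a)$. However,

$$
\mathrm E\int v_\omega f=\mathrm E\Big\{\frac{\nu(\bar\omega+a\pi_0)}{\zeta_\omega}\Big\}=\nu a\pi_0+o(a).
$$

By (13), $\tau\ge\nu a(1-\pi_0)/2-o(a)$. So $\tau\ge ca$ in all cases, and $\mathcal R\ge cn^{-2(t+\beta)/d}$. This proves Theorem 1. ∎

## Appendix II: Results for the proposed weights

Assume $\delta\le b\le1/2$ and $nb^d\ge C_0$, and put $V=1+(n\delta^d)^{-k}$. Let $\tilde{\mathrm E}$ and $\widetilde{\operatorname{cov}}$ be conditional on the pilot sample $I_2$. All bounds are uniform in $x$ and over the model. We omit the argument $x$ where possible.

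**Step 1.** Bound the bias of the weights.

Let $\Delta=|\tilde\pi-\pi|+|\tilde f-f|+\int G^-_{\delta,x}|\tilde f-f|$, which is bounded. The two pilot averages have bias $O(b_0^s)$ by (5), and fourth central moments $O\{(nb_0^d)^{-2}\}$. Truncation does not increase their errors, and $\tilde f\ge1/L$. Using Jensen's inequality for the integral, we obtain

$$
\mathrm E(\Delta^4)\le Cn^{-4s/(2s+d)}\le C(\delta^{2s}+n^{-2}\delta^{-d})\le C(\delta^{2s}+V/n). \tag{16}
$$

The middle inequality follows by comparing $\delta$ with $n^{-2/(2s+d)}$.

Put $F=\int G^-_{\delta,x}f$. Since $\psi_x(z,r)=(1-r)G_{\delta,x}(z)+G^-_{\delta,x}(z)$, (5) gives

$$
\mu:=\mathrm E\psi_x(x_j,r_j)=(1-\pi)f+F+O(\delta^s).
$$

Now $\tilde{\mathrm E}(U)=\mu^k$, $|\mu-\tilde\mu|\le C(\Delta+\delta^s)$, and $\tilde\mu$ is bounded away from zero. Hence

$$
\tilde{\mathrm E}(A)=1+\frac{\mu-\tilde\mu}{\tilde f\tilde\pi}+O(\Delta^2+\delta^s).
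$$

Next, let $\mu^\circ=(1-\tilde\pi)f+F$. Then $\int\Gamma_xf=\mu^\circ+O(b^t)$ by (5), and $|\mu^\circ-\tilde\mu|\le C\Delta$. The inequality $|(1+z/N)^N-1-z|\le z^2e^{|z|}$ gives

$$
\tilde{\mathrm E}(M)=1+\frac{\tilde\mu-\mu^\circ}{\tilde f\tilde\pi}+O(\Delta^2+b^t).
$$

The factors $A$ and $M$ are conditionally independent, and $\mu-\mu^\circ=(\tilde\pi-\pi)f+O(\delta^s)$. Thus $\tilde{\mathrm E}(AM)=2-\pi/\tilde\pi+O(\Delta^2+\delta^s+b^t)$. Multiplying by $\pi/\tilde\pi$ and using $z(2-z)=1-(1-z)^2$ yields

$$
\pi\,\tilde{\mathrm E}(w)=1+O(\Delta^2+\delta^s+b^t). \tag{17}
$$

**Step 2.** Bound the covariances.

Two independent uniformly chosen $k$-subsets of $I_3$ share exactly $l$ elements with probability $O(n^{-l})$. Also $\mathrm E(\psi_x\psi_{x'})\le C\delta^{-d}I(|x-x'|_\infty\le2\delta)$, and $\mu$ is bounded. Expanding $U(x)U(x')$ according to the size of the overlap gives

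$$
|\widetilde{\operatorname{cov}}\{A(x),A(x')\}|\le\frac Cn+CI(|x-x'|_\infty\le2\delta)\sum_{l=1}^k(n\delta^d)^{-l}. \tag{18}
$$

Since $|\Gamma_x(z)|\le Cb^{-d}I(|z-x|_\infty\le2b)$, we have

$$
\tilde{\mathrm E}|\chi_x|\le C,\qquad\tilde{\mathrm E}|\chi_x\chi_{x'}|\le C+Cb^{-d}I(|x-x'|_\infty\le4b).
$$

The quantities $\tilde{\mathrm E}\{M(x)M(x')\}$ and $\tilde{\mathrm E}M(x)\,\tilde{\mathrm E}M(x')$ are therefore $n_4$th powers of numbers of the form $1+O(1/n)$. These numbers differ by $\widetilde{\operatorname{cov}}(\chi_x,\chi_{x'})/n_4^2$. Both quantities are thus bounded, and

$$
|\widetilde{\operatorname{cov}}\{M(x),M(x')\}|\le\frac Cn+\frac C{nb^d}I(|x-x'|_\infty\le4b). \tag{19}
$$

With primes denoting evaluation at $x'$, conditional independence gives

$$
\widetilde{\operatorname{cov}}(AM,A'M')=\widetilde{\operatorname{cov}}(A,A')\,\tilde{\mathrm E}(MM')+\tilde{\mathrm E}(A)\,\tilde{\mathrm E}(A')\,\widetilde{\operatorname{cov}}(M,M').
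$$

It follows from (18) and (19) that

$$
\tilde{\mathrm E}(w^2)\le CV,\qquad\iint|\widetilde{\operatorname{cov}}\{w(x),w(x')\}|\,dx\,dx'\le CV/n. \tag{20}
$$

**Step 3.** Show that the weights balance any fixed bounded function.

Let $\Phi$ be a measurable map from $[0,1]^d$ to the unit ball of $\mathbb R$ or $L_2(\mathbb R)$. We claim that

$$
\mathrm E\Big\|\frac1n\sum_ir_iw_i\Phi(x_i)-\int\Phi f\Big\|^2\le C(\delta^{2s}+b^{2t}+V/n). \tag{21}
$$

By convexity it suffices to treat the average over $I_1$. Given the other three parts, its terms are independent with mean $\int w\pi f\Phi$. The expected conditional variance of the average is at most $CV/n$, by the first bound in (20). Given $I_2$ alone, $\int w\pi f\Phi$ has variance at most $CV/n$, by the second bound. The remaining error, $\int\{\pi\tilde{\mathrm E}(w)-1\}f\Phi$, is controlled by (16) and (17). This proves (21).

Taking $\Phi=1$ bounds $\mathrm E(S-1)^2$. Whether or not the safeguard is used,

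$$
\Big\|\sum_ip_i\Phi(x_i)-\frac1n\sum_ir_iw_i\Phi(x_i)\Big\|\le3|S-1|.
$$

Hence (21) also holds with $\sum_ip_i\Phi(x_i)$ in place of the unnormalized average.

On $\{S\ge1/2\}$ we have $\sum_ip_i^2=(nS)^{-2}\sum_ir_iw_i^2$. The number of respondents is binomial with success probability at least $\epsilon$, so

$$
\mathrm E\Big\{I(S<1/2)\sum_ip_i^2\Big\}\le\frac2{n\epsilon}\Pr(S<1/2)+e^{-cn}. \tag{22}
$$

Together with (20), this gives $\mathrm E\sum_ip_i^2\le CV/n$.

**Step 4.** Compute the MISE.

Put $g_p=\sum_ip_ig(\cdot\mid x_i)$. The conditional bias–variance decomposition is

$$
\mathrm E(\|\hat g_h^{\mathrm P}-g\|^2\mid\mathcal D)=\|K_h*g_p-g\|^2+\sum_ip_i^2\Big\{\frac{R(K)}h-\|K_h*g(\cdot\mid x_i)\|^2\Big\}. \tag{23}
$$

By (b1), $\|g(\cdot\mid x)\|\le C$ and $\|K_h*g-g\|^2\le Ch^{2m}$. Convolution with $K_h$ is bounded on $L_2$, uniformly in $h$. Apply Step 3 with $\Phi(x)$ a constant multiple of $g(\cdot\mid x)$. For $h\le1$ we obtain

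$$
\mathrm E\|\hat g_h^{\mathrm P}-g\|^2\le C\Big(h^{2m}+\delta^{2s}+b^{2t}+\frac V{nh}\Big).
$$

Under (7), $h^{2m}=\delta^{2s}$ and $V/(nh)\asymp n^{-(k+1)}\delta^{-kd-s/m}=\delta^{2s}$. This is the middle term of (1), and $b^{2t}$ has the order of the last. Under (8), the bound is $O(n^{-2/q})$. The first assertion of Theorem 2 follows.

Under (8), Step 3 also gives $\mathrm E\|g_p-g\|^2=o(n^{-2/q})$. The first term of (23) therefore has mean $\|K_h*g-g\|^2+o(n^{-2/q})$.

Since $n\delta^d=nb^d\to\infty$, (16)–(19) imply $\sup_x\mathrm E\{w(x)-1/\pi(x)\}^2\to0$. Hence $n^{-1}\sum_ir_iw_i^2$ converges in mean to $\mathrm E\{1/\pi(x_1)\}$. The factor $S^{-2}I(S\ge1/2)$ is bounded and tends to one in probability. With (22), this yields $n\mathrm E\sum_ip_i^2\to\mathrm E\{1/\pi(x_1)\}$. All these limits are uniform over $\mathcal P$, and substitution in (23) proves (9). ∎

## Appendix III: Results for the mean and for signed weights

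**Step 1.** Prove Theorem 3.

Let $\mathcal R$ be the worst-case mean squared error of $\sum_ir_iw_iy_i$, and put $W=\sum_ir_iw_i$. Taking $y_i\equiv1$ shows that $\mathrm E(W-1)^2\le\mathcal R$, and so $\Pr(E_0)\le\mathcal R$. The estimator $\sum_ip_iy_i$ differs from the original by at most $|W-1|$, so its risk is at most $4\mathcal R$.

Take $y_i\in\{-1,1\}$ with conditional mean $u(x_i)$. Jensen's inequality gives (10). The case $u=0$ gives $\mathrm E(\sigma^2)\le5\mathcal R$, and hence (11) with $q=2$. The rest of Appendix I applies unchanged.

For the upper bound, use $\sum_ip_iy_i$ with the weights of Section 2 and $q=2$. Step 3 of Appendix II, with $\Phi(x)=\mathrm E(y_1\mid x_1=x)$, bounds its risk by $C(\delta^{2s}+b^{2t}+V/n)\le C\rho_n(k)$. ∎

**Step 2.** Prove the upper bound in Proposition 1.

In (6), set $M=1$ and replace $A$ by

$$
1+\frac1{n_3\tilde f(x)\tilde\pi(x)}\sum_{j\in I_3}G_{\delta,x}(x_j)\{\tilde\pi(x)-r_j\}.
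$$

Its conditional mean is $1+(\tilde\pi-\pi)f/(\tilde f\tilde\pi)+O(\delta^s)$, and it satisfies (18) with $k=1$. Thus (17), (20) and (21) hold with $k=1$ and without the terms in $b$, whatever the value of $\epsilon$. Use $r_iw_i/n$ in place of $p_i$. Decomposition (23), its analogue for the mean, and the bandwidths of Section 2.2 with $k=1$ give the stated rate.

**Step 3.** Prove the lower bound in Proposition 1.

The bound $c/n$ is the usual parametric one, so assume $s<d/2$. Use the cubes of Appendix I with $\delta\asymp n^{-2/(2s+d)}$, $a=c_1\delta^s$, $f=1$, uniform $\omega$ and $\pi_0\in(\epsilon,1)$. For $\vartheta=\pm1$, let $y_i\in\{-1,1\}$ and

$$
\pi=\pi_0(1+\vartheta aD_\omega),\qquad\mathrm E(y_1\mid x_1=x)=\frac{D_\omega(x)}{2\{1+\vartheta aD_\omega(x)\}}.
$$

The mean response is $\tfrac12\bar\omega\int D-\tfrac12\vartheta a\int D^2+O(a^2)$, and $\bar\omega=o_p(a)$.

Relative to the law with $D=0$, an observation in cube $j$ has density $1+\omega_j\ell_\vartheta$, where $|\ell_\vartheta|\le3/4$ and $|\ell_1-\ell_{-1}|\le Ca$. Given all the $x_i$, the two mixtures over $\omega$ factorize over cubes. Their factors agree when $N_j\le1$. Otherwise they are at least $4^{-N_j}$ and differ by at most $CaN_j2^{N_j}$. Since $\lambda\to0$, the squared Hellinger distance between the mixtures is at most

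$$
a^2\sum_j\mathrm E\{C^{N_j}I(N_j\ge2)\}\le Ca^2J\lambda^2\le Cc_1^2.
$$

For small $c_1$, their total variation distance is at most $1/2$. Under one of them, any estimator therefore fails to have the sign $-\vartheta$ with probability at least $1/4$. Its worst-case mean squared error is at least $ca^2\asymp n^{-4s/(2s+d)}$. ∎
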